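# Exact Distributed Algorithms for Generic Random Convex Programs Must Disclose the Active Constraints of All Nodes but One

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask what a network must communicate to solve a random convex program exactly in finitely many rounds. The program has $d$ variables, and each constraint has $\ell$ real parameters drawn from a density. We assume a Slater point, unique solutions, and a weak form of general position. For generic constraint functions, we prove that every exact algorithm, even with randomization and arbitrary Borel messages, discloses active constraints: the messages and the solution determine at most $d$ parameter vectors, which include the active constraints of all nodes but one. For polynomial constraints, when $d$ active constraints lie at distinct nodes, every exact algorithm discloses their successive intersections in some order. If real-valued messages are locally $C^1$ and bits are free, we also find the least number of reals to be sent. For generic constraints on a complete graph or a tree, it equals the cost of shipping the active constraints to the best node.**

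## I. Introduction

Random convex programming treats an uncertain convex constraint by enforcing finitely many samples of it [1]. The samples may be numerous, and they may be collected by different nodes of a network. In general position, however, at most $d$ of them are active at the solution, where $d$ is the number of variables.

Distributed algorithms for such problems come in two kinds. Those that exchange estimates of the solution, such as [2], send short vectors and converge asymptotically. Those that exchange constraints [3] converge in finite time. The *active constraints consensus* (ACC) algorithm of Carlone, Srivastava, Bullo, and Calafiore [4], [5] brings the second approach to nonlinear random constraints. A node sends up to $d$ constraints per round, and eventually every node holds the whole active set. Sending a constraint means handing over its $\ell$ parameters, and $\ell$ can be much larger than $d$. It is natural to look for an exact algorithm that sends only local information, such as values and gradients, or that masks the data.

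In this paper we show that, for generic constraints, no such improvement exists. Under the regularity conditions of Assumption 1, we prove three results.

- *Disclosure.* For almost every polynomial perturbation of a locally Lipschitz constraint function, the messages and the solution determine a set of at most $d$ samples that contains the active constraints of all nodes but one (Propositions 2 and 4). The messages may be arbitrary Borel functions of the data and of random seeds.
- *Polynomial constraints.* Suppose that the constraints are polynomial in the decision variable and that $d$ active constraints lie at distinct nodes. Then the messages and the solution determine, for some ordering of these constraints, the boundary of the first, its intersection with the boundary of the second, and so on, near the solution (Proposition 5). No genericity is needed.
- *Communication.* For algorithms with locally $C^1$ real messages and free bits, we find the optimal number of reals for almost every scenario (Proposition 6). With $d$ active constraints at distinct nodes of a complete graph, it is $(d-1)\ell$ for generic constraints. It is $(d-1)(\ell-d/2)$ broadcast reals when the parameters are all the coefficients of a polynomial.

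The closest earlier result known to us is due to Luo and Tsitsiklis [6]. In Abelson's model of differentiable messages [7], they prove that two processors need $\ell$ messages to find a root of the sum of their polynomials, each with $\ell$ coefficients. This is essentially our count for two nodes and two planar constraints bounded by graphs of polynomials. Other two-processor algebraic problems are treated in [8], and the bit complexity of distributed linear programming in [9]. Our bounds cover any dimension and any number of nodes, and our disclosure results need no differentiability of the messages. That particular linear equation solvers leak their equations was shown in [10], whereas our results concern all algorithms.

Several ideas in the proofs are borrowed. The product structure of transcripts and the study of the first informative message are classical in private computation [11], as is summing lower bounds over cuts in communication complexity [12]. We use the counting argument of Kővári, Sós, and Turán [13], and the idea that generic polynomials vanish on no large grid [14], [15].

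Section II fixes the definitions, and Section III establishes two properties of random constraints. Section IV contains the main results. Section V gives an example, and Section VI concludes.

## II. Preliminaries

Let $X\subset\mathbb R^d$, $d\ge2$, be compact and convex, and let $\Delta\subseteq\mathbb R^\ell$ be open. Let $f:X\times\Delta\to\mathbb R$ be continuous, and convex in its first argument. The *scenario* $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ consists of independent samples from a density that is positive on $\Delta$. Write $C=\{1,\dots,N\}$ and $f_j=f(\cdot,\delta^{(j)})$. For $H\subseteq C$, consider

$$P[H]:\qquad \min_{x\in X}\ a^\top x\quad\text{subject to}\quad f_j(x)\le0,\ \ j\in H,$$

with optimal value $J^*(H)$ and solution $x^*(H)$. We abbreviate $x^*=x^*(C)$.

*Assumption 1:*

(a) Some $x_0\in X$ satisfies $f(x_0,\delta)<0$ for all $\delta\in\Delta$.

(b) Almost surely, $P[C]$ and all the problems $P[C\setminus\{j\}]$ have unique solutions.

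(c) $\mathbb P\{f(x,\delta)=0\}=0$ for every $x\in X$. □

The constraints are in *general position* if no $d+1$ of them vanish at a common point of $X$. If $d+1$ independent samples are almost surely in general position, as assumed in [4], then (c) holds.

*Definition 1 (Active and Support Constraints):* The *active set* is $\mathtt{ac}=\{j:f_j(x^*)=0\}$. Constraint $j$ is a *support constraint* if $J^*(C\setminus\{j\})<J^*(C)$. By convexity, a support constraint vanishes at every minimizer. □

*Definition 2 (Grid-Free):* A relation $R$ is *$(p,q)$-grid-free* if there are no distinct $z_1,\dots,z_p$ and distinct $u_1,\dots,u_q$ with $(z_i,u_j)\in R$ for all $i,j$. The function $f$ is $(p,q)$-grid-free if the relation $\{(x,\delta):f(x,\delta)=0\}$ is. □

For instance, the constraint of the smallest enclosing disc problem is $(2,3)$-grid-free, because two circles share at most two points.

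All random variables below take values in standard Borel spaces, and we fix a version of each conditional law.

*Definition 3 (Listed Variable):* Let $L(Z|W)$ be the countable set of atoms of the conditional law of $Z$ given $W$. We say that $Z$ is *listed* by $W$ at the outcomes where $Z\in L(Z|W)$. □

We use three facts.

(L1) The set $L(Z|W)$ is enumerated by countably many Borel functions of $W$, which may take a dummy value. This follows from the Lusin–Novikov theorem: a Borel set with countable sections is a countable union of Borel graphs [16, Thm. 18.10].

(L2) Let $B(W)$ be a countable set that depends on $W$ in a Borel way. Almost surely, $Z\in B(W)$ implies that $Z$ is listed by $W$. Indeed, given $W$, the points of $B(W)$ that are not atoms form a null set.

(L3) Let $W$ be a Borel function of $W'$. Almost surely, if $Z$ is listed by $W$, then it is listed by $W'$. This is a case of (L2).

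## III. Properties of Random Constraints

*Proposition 1 (Stability of the active set):* Under Assumption 1, the following statements hold for almost every $\omega$:

i) Every active constraint is a support constraint.

ii) As $\omega'\to\omega$, the minimizers for $\omega'$ tend to $x^*$, and eventually they all have the same active set as $x^*$.

iii) If $f$ is differentiable in $x$, the gradients of the active constraints at $x^*$ are linearly independent.

*Proof.* Suppose that $j$ is active but is not a support constraint. By (b), $x^*=x^*(C\setminus\{j\})$, so $f_j$ vanishes at $x^*(C\setminus\{j\})$. This point is independent of $\delta^{(j)}$, so the event is null by (c). This proves i).

Each $J^*(H)$ is continuous in $\omega$. Lower semicontinuity follows from compactness. Upper semicontinuity follows by moving a minimizer slightly towards $x_0$, which makes it strictly feasible. Hence support constraints remain support constraints, and so remain active, near $\omega$. By compactness and uniqueness, the minimizers converge to $x^*$, so inactive constraints remain inactive. This proves ii).

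By (a), there are multipliers $\lambda_j\ge0$, $j\in\mathtt{ac}$, such that $-a-\sum_j\lambda_j\nabla f_j(x^*)$ is normal to $X$ at $x^*$. If the gradients were dependent, we could shift $\lambda$ along a linear dependence until one multiplier is zero and the others are nonnegative. The corresponding constraint would not be a support constraint, contrary to i). □

The next proposition explains what we mean by *generic*.

*Proposition 2 (Generic constraints are grid-free):* Let $f_0$ be locally Lipschitz on $X\times\Delta$, and put $p=(d+1)\ell+1$. Let $\mathcal H$ be the space of polynomials $h(x,\delta)$ of degree at most $p-1$ in $x$ and at most $d$ in $\delta$. For Lebesgue-almost every $h\in\mathcal H$, the function $f=f_0+h$ has the following properties:

i) It is $(p,d+1)$-grid-free.

ii) Its samples are almost surely in general position.

iii) It is convex in $x$ and satisfies Assumption 1, provided that $X$ is a Euclidean ball, $a\neq0$, $\Delta$ is bounded, $f_0$ is strongly convex in $x$ uniformly in $\delta$, $\sup_\delta f_0(x_0,\delta)<0$, and $h$ is small enough.

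*Proof.* Put $q=d+1$. Call a choice of distinct $x_1,\dots,x_p\in X$ and distinct $\delta_1,\dots,\delta_q\in\Delta$ a configuration. For each configuration, the evaluation map $h\mapsto(h(x_i,\delta_j))_{i,j}$ is onto $\mathbb R^{pq}$, as products of interpolation polynomials show. So some $pq\times pq$ minor of this map is nonzero on a neighborhood of the configuration.

On that neighborhood, the equations $f(x_i,\delta_j)=0$ express $pq$ coefficients of $h$ as locally Lipschitz functions of the configuration and of the other coefficients. The number of these free variables is

$$pd+q\ell+\dim\mathcal H-pq=\dim\mathcal H-1 .$$

The resulting polynomials $h$ therefore form a null set. Countably many neighborhoods cover all configurations, which proves i).

Now fix distinct $\delta_1,\dots,\delta_{d+1}$ and repeat the argument with one variable point $x$. There are $d+1$ equations and $d$ coordinates, so the polynomials $h$ for which these constraints share a zero form a null set. Fubini's theorem gives ii), and hence (c).

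Under the hypotheses of iii), small perturbations preserve strict convexity on $X$ and condition (a). The midpoint of two distinct minimizers would be strictly feasible and interior to $X$, which is impossible since $a\ne0$. This gives (b). □

## IV. Exact Distributed Algorithms

### A. Problem Statement

The nodes $1,\dots,n$ communicate over a strongly connected digraph $G$. Node $i$ holds the samples indexed by $C_i$, where $C_1,\dots,C_n$ is a fixed partition of $C$. Each node also has a private random seed, and all nodes know a public seed. The seeds and the samples are mutually independent.

*Definition 4 (Exact Algorithm):* In each round, every node sends a possibly empty message on each outgoing edge and then forms an estimate of $x^*$. Its messages and estimates are Borel functions of its samples, its seed, the public seed, and the messages it has received so far. Let $\mathcal S_T$ be the event that some node's estimate equals $x^*$ in one of the first $T$ rounds. The algorithm is *exact* if $\mathbb P(\bigcup_T\mathcal S_T)=1$. □

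To treat single nodes and cuts together, we fix a partition of the nodes into *groups*, which may be singletons. Let $D_g$ consist of the samples and private seeds of group $g$, and let $D_{-g}$ consist of those of all other groups. Let $s_g$ be the number of active constraints held by $g$.

Fix $T$. Order the messages that pass between different groups in the first $T$ rounds, by round and then by edge. Let $\Pi_t$ consist of the public seed and the first $t$ of these messages. The last of the variables $\Pi_t$ is the *transcript* $\Pi$.

A group can simulate its internal messages. Hence its estimates are functions of $(\Pi,D_g)$, and

$$\Pi_t\text{ is a function of }(\Pi_{t-1},D_{g'}),\text{ where }g'\text{ sends message }t. \tag{1}$$

It follows that, for all $g$ and $t$,

$$D_g\text{ and }D_{-g}\text{ are conditionally independent given }\Pi_t. \tag{2}$$

Indeed, (2) holds for $t=0$, and two independent variables remain independent after conditioning on a function of one of them.

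### B. Disclosure of the Active Constraints

The argument examines the first moment at which some group can list the solution. At that moment the transcript cannot list it. The active constraints of the other groups must therefore pass through uncountably many possible solutions, and grid-freeness then pins them down. We state this for an abstract relation, because we shall also apply it to algebraic varieties.

*Proposition 3 (Disclosure principle):* Let $R$ be a $(p,q)$-grid-free Borel relation, and let $Z$ be a Borel function of the samples and seeds. Let $U_1,\dots,U_K$ be random variables, where $U_k$ is a Borel function of the samples indexed by a fixed set $I_k\subseteq C$.

There are a countable set $\Lambda$, Borel in $\Pi$, and a subset $\Psi\subseteq\Lambda$ with $|\Psi|\le q-1$, Borel in $(\Pi,Z)$, such that the following holds almost surely. If $Z$ is not listed by $\Pi_0$, but is listed by $(\Pi,D_g)$ for some $g$, then there is a group $g_0$ such that, for all $k$,

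$$(Z,U_k)\in R\ \text{ and }\ g_0\text{ holds no index of }I_k\quad\Longrightarrow\quad U_k\in\Psi .$$

*Proof.* *Step 1.* Fix $t$, $g$, and a Borel function $U$ of $D_{-g}$. We claim that the following event is null:

$$(Z,U)\in R,\qquad Z\in L(Z|\Pi_t,D_g),\qquad Z\notin L(Z|\Pi_t),\qquad U\notin L(U|\Pi_t). \tag{3}$$

Suppose not. By (L1), there is a Borel function $\varphi$ such that, with positive probability, (3) holds and $Z=\varphi(\Pi_t,D_g)$. Condition on a value of $\Pi_t$ for which this event has probability $\epsilon>0$. By (2), we may choose the value so that $(D_g,D_{-g})$ has a product law $\mu\otimes\nu$. Suppressing $\Pi_t$, the event becomes a set $F$ of pairs $(\alpha,\beta)$, of measure $\epsilon$, on which

$$Z=\varphi(\alpha),\qquad(\varphi(\alpha),U(\beta))\in R .$$

For each $z$, the set $F\cap\{\varphi(\alpha)=z\}$ is null. It is empty if $z$ is an atom of the conditional law of $Z$, and otherwise it lies in the null set $\{Z=z\}$. After removing countably many such sets, we may assume that, on $F$, $\varphi(\alpha)$ is never an atom of the law of $\varphi$ under $\mu$. By (3), $U(\beta)$ is never an atom of the law of $U$ under $\nu$ on $F$.

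Draw $\alpha_1,\dots,\alpha_p$ from $\mu$ and $\beta_1,\dots,\beta_q$ from $\nu$, independently. Two applications of Jensen's inequality give

$$\mathbb P\{(\alpha_i,\beta_j)\in F\ \forall i,j\}\ \ge\ \mathbb P\{(\alpha_i,\beta_1)\in F\ \forall i\}^q\ \ge\ \epsilon^{pq}>0 .$$

Almost surely, independent copies of a random variable coincide only at atoms. So, on this event, the $\varphi(\alpha_i)$ are almost surely distinct, and so are the $U(\beta_j)$. They form a forbidden grid, which proves the claim.

*Step 2.* Define

$$\Lambda_t=\bigcup_{r\le t}\ \bigcup_{k}L(U_k|\Pi_r),\qquad \Lambda=\bigcup_t\Lambda_t,\qquad \Psi_t=\{u\in\Lambda_t:(Z,u)\in R\}.$$

Any $q$ distinct elements of $\Lambda_t$ are related to fewer than $p$ common points. The points related to at least $q$ elements of $\Lambda_t$ thus form a countable set, Borel in $\Pi_t$. By (L2), almost surely $|\Psi_t|\le q-1$ whenever $Z$ is not listed by $\Pi_t$.

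Let $\sigma$ be the largest $t$ for which $Z$ is not listed by $\Pi_t$. It is a Borel function of $(\Pi,Z)$. Put $\Psi=\Psi_\sigma$. If there is no such $t$, or on the null event $|\Psi_\sigma|\ge q$, put $\Psi=\emptyset$.

*Step 3.* Consider an outcome that satisfies the hypotheses of the proposition. Let $\tau$ be the least $t$ for which $Z$ is listed by $(\Pi_t,D_g)$ for some $g$, and let $g_0$ be such a group.

Almost surely, $Z$ is not listed by $\Pi_\tau$. For $\tau=0$ this is a hypothesis. For $\tau\ge1$, the contrary would imply, by (1) and (L3), that $Z$ is listed by $(\Pi_{\tau-1},D_{g'})$, which contradicts minimality. Hence $\tau\le\sigma$.

Step 1 applies simultaneously to all of the finitely many triples $(t,g,U_k)$ for which $g$ holds no index of $I_k$. So every $U_k$ as in the statement belongs to $L(U_k|\Pi_\tau)\subseteq\Lambda_\sigma$, and hence to $\Psi$. □

*Proposition 4 (Grid-free constraints):* Let Assumption 1 hold, and let $f$ be $(p,q)$-grid-free. For every algorithm, every partition into groups, and every $T$, there is a set $\Psi\subset\Delta$ such that:

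i) $\Psi$ is a Borel function of $(\Pi,x^*)$, and lies in a countable set determined by $\Pi$ alone.

ii) $|\Psi|\le q-1$. In particular, $|\Psi|\le d$ for the generic functions of Proposition 2.

iii) Almost surely on $\mathcal S_T$, there is a group $g_0$ such that $\delta^{(j)}\in\Psi$ for every active constraint $j$ not held by $g_0$.

*Proof.* Apply Proposition 3 with $Z=x^*$, $U_j=\delta^{(j)}$, and $R=\{f=0\}$. On $\mathcal S_T$, the solution equals an estimate of some group $g$, so it is listed by $(\Pi,D_g)$ by (L2).

It remains to treat the outcomes at which $x^*$ is listed by $\Pi_0$. The public seed is independent of $\omega$, so $x^*$ then lies in a fixed countable set. By Assumption 1(c), almost surely no constraint vanishes on that set, and iii) is vacuous. □

*Remark 1:* If the estimates of all nodes converge to $x^*$, as they do in ACC, and there are at least two groups, an observer of the entire run need not be told $x^*$. By martingale convergence, (2) holds for the entire transcript. Given that transcript, the limits computed in two different groups are independent and equal, hence constant. □

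Families that are linear in $\delta$ need not be grid-free, since all the combinations of two constraints vanish on the intersection of their boundaries. We now show that such intersections are disclosed instead.

Suppose that $f(\cdot,\delta)$ is a polynomial of degree at most $k$, where $k\ge1$. By Proposition 1 iii), for $I\subseteq\mathtt{ac}$ the complex zero set of $\{f_j:j\in I\}$ is almost surely smooth of codimension $|I|$ at $x^*$. Let $V_I$ be its unique irreducible component through $x^*$. Let $\mathcal E$ be the event that there are $d$ active constraints, held by $d$ different groups.

*Proposition 5 (Polynomial constraints):* Let Assumption 1 hold, and let $f$ be a polynomial of degree at most $k$ in $x$. For every algorithm, every partition into groups, and every $T$, there are varieties $W_1,\dots,W_{d-1}$ such that:

i) Each $W_r$ is a Borel function of $(\Pi,x^*)$, and belongs to a countable set determined by $\Pi$ alone.

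ii) Almost surely on $\mathcal S_T\cap\mathcal E$, there is an ordering $j_1,\dots,j_d$ of the active constraints with

$$W_r=V_{\{j_1,\dots,j_r\}},\qquad r=1,\dots,d-1 .$$

*Proof.* Let $\mathcal V_r$ be the set of irreducible subvarieties of $\mathbb C^d$ of codimension $r$ and degree at most $k^d$. We add a dummy element that is related to nothing. Measurability is discussed in Appendix I. Put

$$R_r=\{(V,V')\in\mathcal V_{r+1}\times\mathcal V_r:V\subset V'\}.$$

If $V',V''\in\mathcal V_r$ are distinct and both contain $V\in\mathcal V_{r+1}$, then $V$ is an irreducible component of $V'\cap V''$. There are at most $k^{2d}$ components by Bézout's inequality. Thus $R_r$ is $(k^{2d}+1,2)$-grid-free.

Set $W_d=\{x^*\}$, and proceed downwards in $r$. Apply Proposition 3 to $R_r$ and $Z=W_{r+1}$. As the variables $U$, take the components of codimension $r$ of the zero sets of $\{f_j:j\in I\}$, for all $I\subseteq C$ with $|I|=r$. The resulting set $\Psi$ has at most one element. Let $W_r$ be that element, or the dummy if $\Psi$ is empty. This gives i).

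For ii), work on $\mathcal S_T\cap\mathcal E$. Suppose that $W_{r+1}=V_I$ for some $I\subseteq\mathtt{ac}$ with $|I|=r+1$, as is the case for $r+1=d$. We check the two hypotheses of Proposition 3.

First, $W_{r+1}$ is listed by some $(\Pi,D_g)$. This follows from (L2), using $\mathcal S_T$ when $r+1=d$ and using i) otherwise.

Second, $W_{r+1}$ is not listed by $\Pi_0$. Fix the public seed, and choose a point of $X$ in each variety of $L(W_{r+1}|\Pi_0)$ that meets $X$. By Assumption 1(c), almost surely no constraint vanishes at any of these countably many points. But $V_I$ meets $X$, and the constraints in $I$ vanish on all of $V_I$.

Proposition 3 now supplies a group $g_0$. It holds at most one index of $I$, so some $I'\subset I$ with $|I'|=r$ avoids it. Since $V_I\subset V_{I'}$, we obtain $W_r=V_{I'}$. The nested sets found in this way give the ordering. □

In particular, if $f_{j_1}$ is irreducible over $\mathbb C$, then it is disclosed up to a scalar factor.

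### C. The Number of Real Messages

One Borel message can encode any number of reals, so a count requires some regularity. We enlarge the differentiable model of [6], [7] by allowing randomization, branching, and free bits.

*Definition 5 (Smooth Algorithm):* An algorithm is *smooth* if each message consists of a finite bit string and finitely many reals, and the following holds for almost all seeds and scenarios $\omega$. With the seeds fixed, $\omega$ has a neighborhood on which communication ends by a common round, the bit string and the number of reals in each message are constant, and the reals are $C^1$ functions of the scenario. □

The upper bounds come from Algorithm 1. It serves to show tightness, and makes no attempt to save bits or computation. Here $s_i$ is the number of active constraints at node $i$.

> **Algorithm 1** Identify, then Ship
>
> 1. For $\kappa=1,2,\dots$, each node floods $\lfloor2^\kappa\delta^{(j)}\rfloor$, as bits, for each of its samples. Let $Q$ be the set of scenarios consistent with these bits. Stop when all minimizers of all scenarios in $Q$ have the same active set.
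> 2. Choose the first node $v$ that minimizes $\sum_i s_i\operatorname{dist}(i,v)$.
> 3. Route the active samples to $v$ along shortest paths. Node $v$ solves $P[\mathtt{ac}]$.

Step 1 ends almost surely by Proposition 1 ii). The feasible sets of $P[\mathtt{ac}]$ and $P[C]$ agree near $x^*$, so by convexity $x^*$ is the unique solution of both. Almost every scenario is interior to all of its dyadic boxes. Hence Algorithm 1 is exact and smooth.

*Proposition 6 (Optimal communication):* Under Assumption 1, the following statements hold almost surely for every exact smooth algorithm:

i) If $f$ is grid-free, every group $g$, with at most one exception, sends at least $\ell s_g$ reals to the other groups.

ii) If $f$ is grid-free and $G$ is complete or a bidirectional tree, the number of reals sent, summed over all edges, is at least

$$\ell\,\min_v\sum_i s_i\operatorname{dist}(i,v). \tag{4}$$

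Algorithm 1 sends exactly this number.

iii) Let $\delta$ be the full coefficient vector of a polynomial $f(\cdot,\delta)$ of degree at most $k$, so that $\ell=\binom{d+k}{k}$. On $\mathcal E$, the groups holding active constraints can be ordered so that the $r$th sends at least $\ell-r$ reals, for $r=1,\dots,d-1$. The total is at least

$$(d-1)(\ell-d/2). \tag{5}$$

The bounds in i) and iii) remain valid if a real broadcast on several edges is counted once. With this convention and singleton groups, an exact smooth algorithm on the complete graph attains (5) on $\mathcal E$.

*Proof.* Fix seeds for which Propositions 4 and 5, where applicable, and exactness hold for almost every scenario. Consider a scenario that has a neighborhood as in Definition 5 on which the active set is also constant. All the counts in the statement are constant there, so we are free to pass to any nonempty open subset $O$.

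Let $\omega_g$ be the samples of group $g$. Let $m_g(\omega)$ be the vector of reals that $g$ sends to other groups, with broadcast copies omitted. Restrict successively, for each $g$, to the open set where $\partial m_g/\partial\omega_g$ has maximal rank. All these ranks are then constant on $O$. By (1), once the samples outside $g$ are fixed, $m_g$ determines the transcript on $O$.

To prove i), use exactness and Proposition 4. There are a round $T$, a group $g_0$, and a set $E\subseteq O$ of positive measure on which all active samples outside $g_0$ lie in a countable set determined by $\Pi$. Take $g\ne g_0$ with $s_g>0$. By Fubini's theorem, we can fix the samples outside $g$ so that the section of $E$ has positive measure.

Let $\gamma(\omega_g)$ be the tuple of active samples of $g$. This map has rank $\ell s_g$. Within the section of $E$, it takes countably many values on each fiber of $m_g$. By Appendix II, $m_g$ has at least $\ell s_g$ coordinates.

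For ii), put $s=\sum_i s_i$. On a complete graph, i) with singleton groups gives the bound $\ell(s-\max_i s_i)$, which equals (4). On a tree, deleting an edge $e$ leaves two groups, with $s_e$ and $s-s_e$ active constraints. By i), the edge carries at least $\ell\min(s_e,s-s_e)$ reals. Let $v$ be a weighted median of the tree, so that for every edge the side not containing $v$ holds at most $s/2$ active constraints. Then

$$\sum_e\min(s_e,s-s_e)=\sum_i s_i\operatorname{dist}(i,v),$$

which gives (4).

For iii), shrink $O$ so that the active polynomials are linearly independent. By Proposition 5, there are a round $T$, an ordering $j_1,\dots,j_d$, and a set $E\subseteq O$ of positive measure on which each $V_{\{j_1,\dots,j_r\}}$, $r<d$, lies in a countable set determined by $\Pi$. By fact (A3) of Appendix I, after removing a null set from $E$, this variety determines $\operatorname{span}(f_{j_1},\dots,f_{j_r})$.

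Let $g$ hold $j_r$, and fix the samples outside $g$ as before. This fixes $f_{j_1},\dots,f_{j_{r-1}}$. Let $\gamma(\omega_g)$ be the line spanned by $f_{j_r}$ in

$$\mathbb R^\ell/\operatorname{span}(f_{j_1},\dots,f_{j_{r-1}}).$$

This is a submersion into a projective space of dimension $\ell-r$. Within the section of $E$, it takes countably many values on each fiber of $m_g$. Appendix II gives the bound $\ell-r$, and summing gives (5).

It remains to attain (5). When Step 1 of Algorithm 1 finds that $\mathcal E$ holds, continue refining $Q$ until there is a ball $B$ with the following property: for every scenario in $Q$, the minimizer is the only common zero in $B$ of the active polynomials. This happens almost surely, by Proposition 1 and the implicit function theorem.

Order the active constraints by index. For $r=1,\dots,d-1$, the holder of $j_r$ broadcasts the element of $\operatorname{span}(f_{j_1},\dots,f_{j_r})$ whose first $r$ coefficients are $(0,\dots,0,1)$. Almost surely this element exists, is unique, and depends smoothly on $\omega$. It can be computed from $f_{j_r}$ and the earlier broadcasts, and it costs $\ell-r$ reals. The holder of $j_d$ then knows the span of all the active polynomials, and finds their common zero in $B$. □

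*Remark 2:* Grid-freeness cannot be dropped from Proposition 4. For $d\ge3$, adding a small multiple of $f_{j_1}$ to $f_{j_2}$ changes neither the solution nor the transcript of the last algorithm. Finite-time exactness is also essential. If Step 1 of Algorithm 1 runs forever and the nodes solve a scenario in $Q$, their estimates converge to $x^*$, although no real is sent and no sample is listed at any finite round. □

## V. Example

We exhibit programs that have $d$ active constraints with high probability, and evaluate the bounds for them.

*Example 1:* Let $X$ be the ball of radius $3$ about the origin, and let $a\ne0$. For any $\ell\ge d+1$, let $\delta=(u,b,w)$, where $\|u\|<1$, $1<b<2$, and $w$ ranges over a bounded open subset of $\mathbb R^{\ell-d-1}$. Consider

$$f(x,\delta)=u^\top x-b+\varepsilon\psi(x,w)+h(x,\delta),$$

where $\psi$ is smooth, bounded, and strongly convex in $x$ uniformly in $w$. Let every node hold $N/n$ samples, and fix $\eta>0$.

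First take $\varepsilon=0$ and $h=0$. For large $N$, the feasible polytope is interior to $X$ with probability at least $1-\eta/2$. Almost surely, no $d+1$ of the hyperplanes meet, and $a$ is not in the span of any $d-1$ of their normals. The optimal vertex then has $d$ support constraints.

Changing $f$ uniformly by at most $\theta<1$ changes each optimal value by at most $3\|a\|\theta$, as one sees by shrinking feasible points towards the origin. So, for this $N$ and all small $\varepsilon>0$ and $h$, the $d$ support constraints persist with probability at least $1-\eta$. Under Assumption 1, Proposition 1 iii) excludes further active constraints.

By symmetry, given that $d$ constraints are active, the active set is a uniform $d$-subset of $C$. With singleton groups, therefore,

$$\mathbb P(\mathcal E)\ \ge\ 1-\eta-\frac{d(d-1)}{2n}.$$

*Generic constraints.* For almost every small $h\in\mathcal H$, Proposition 2 applies. On $\mathcal E$, every exact algorithm discloses $d-1$ active samples within a set of at most $d$ candidates. Every exact smooth algorithm sends at least $(d-1)\ell$ reals, however large $\ell$ is compared with $d$.

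*Chain graphs.* Given that $d$ constraints are active, the number held by the first $i$ nodes is hypergeometric, with mean $di/n$ and variance at most $d/4$. For generic $h$, the conditional expectation of the optimal cost (4) is thus at least

$$\ell\sum_{i=1}^{n-1}\Big(\frac{d\min(i,n-i)}{n}-\frac{\sqrt d}{2}\Big)=\ell\Big(\frac dn\Big\lfloor\frac{n^2}4\Big\rfloor-\frac{(n-1)\sqrt d}{2}\Big).$$

For large $d$ and $n$, this is about a quarter of a full ACC message, of $d\ell$ reals, per link.

*Quadratic constraints.* Take $h=0$ and $\psi(x,w)=x^\top wx$, where $w$ ranges over the symmetric matrices with eigenvalues in $(1,2)$. Assumption 1 holds, by strict convexity and because $b$ has a density. Up to rescaling, $\delta$ is the full coefficient vector of a quadratic. On $\mathcal E$, the optimal number of broadcast reals on the complete graph is exactly

$$\tfrac12(d-1)(d^2+2d+2).$$

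For $d=6$ this is $125$, while simply sending five normalized constraints costs $135$.

## VI. Conclusion

Under Assumption 1, disclosing active constraints is unavoidable in the exact solution of generic random convex programs. An algorithm can withhold those of at most one node. For smooth algorithms with free bits, on complete graphs and trees, shipping the active constraints to one node is optimal. For constraints that range over an open set of polynomials, with $d$ active constraints at distinct nodes, the only possible saving in broadcast reals is the one given by linear elimination.

These results concern exact real arithmetic and total communication. They do not bound the message size in a single round, and we do not claim that the reconstruction is efficient. We leave open the optimal count on general graphs, and for polynomial constraints when a node holds several active constraints or fewer than $d$ are active.

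## VII. Appendix

### Appendix I: Facts on Algebraic Varieties

(A1) Define the degree of an algebraic set as the sum of the degrees of its irreducible components. Bézout's inequality states that $\deg(V\cap V')\le\deg V\cdot\deg V'$ [17]. In particular, the zero set of $r$ polynomials of degree at most $k$ has degree at most $k^r$.

(A2) The irreducible subvarieties of $\mathbb C^d$ of a given dimension and bounded degree are parametrized by the Chow forms of their projective closures [18, Lecture 21]. The parameter set and the incidence relation with points are semialgebraic. By quantifier elimination, so are inclusion and the relation of being a component of the zero set of at most $d$ given polynomials of degree at most $k$. Sorting the finitely many components lexicographically, and padding with the dummy, makes them Borel functions of the coefficients.

(A3) Let $r\le d-1$. For almost every $r$-tuple of real polynomials of degree at most $k$, the complex zero set is irreducible, and the polynomials of degree at most $k$ that vanish on it are exactly the linear combinations of the tuple. Indeed, outside a proper algebraic set of tuples, the homogenizations define a smooth irreducible complete intersection in $\mathbb P^d$, not contained in the hyperplane at infinity, and they generate its homogeneous ideal [19, Thm. II.8.18 and Ex. II.8.4].

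### Appendix II: A Dimension Bound

*Proposition 7:* Let $O\subseteq\mathbb R^M$ be open. Let $m:O\to\mathbb R^b$ be $C^1$ of constant rank, and let $\gamma$ be a $C^1$ map from $O$ to a manifold, of rank $e$ everywhere. Suppose that $E\subseteq O$ has positive measure and that $\gamma$ takes countably many values on each set $E\cap m^{-1}(y)$. Then $b\ge e$.

*Proof.* Let $b'\le b$ be the rank of $m$, and suppose that $b'<e$. By the rank theorem, $O$ is covered by countably many $C^1$ coordinate boxes in which $m$ depends only on the first $b'$ coordinates. One of these boxes meets $E$ in positive measure. By Fubini's theorem, so does one of its slices obtained by fixing those coordinates.

The map $m$ is constant on this slice. The restriction of $\gamma$ to the slice has rank at least $e-b'\ge1$ everywhere, so each of its level sets is null in the slice. Countably many such sets cannot cover a set of positive measure, a contradiction. □
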